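# Beyond a single output: Exact backpropagation through non-convex constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint layers make a generative model comply with background knowledge by replacing each invalid sample with a nearby valid one, and the model is trained by backpropagating through them. When the constraints are quantifier-free linear formulas, the valid region is in general non-convex, these layers are discontinuous, and backpropagation can return the negative of the true gradient. We determine what it takes to remove this error. We introduce the Weighted Refinement Layer (WRL), which in dimension $D$ returns $D+1$ weighted valid samples, each within a factor $1+\varepsilon$ of the smallest possible change. Backpropagation through it is exact. We prove that $D$ outputs do not suffice, and that the number needed for an individual formula is governed by how many valid points can be tied as nearest. We then show that the best unbiased rule evaluating the loss at $k\ge2$ valid points amplifies gradients by $\Theta\big(D/(\varepsilon\sqrt{\min(k,D)})\big)$ in the worst case. The lower bound holds for propositional formulas of linear size. Its floor, $\Theta(\sqrt D/\varepsilon)$, is attained without sampling by a layer with $O(D\log D)$ outputs.

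## 1 Introduction

A layer that enforces background knowledge should return valid samples, change its input as little as possible, and let the model beneath it be trained. For conjunctions of linear inequalities, Euclidean projection meets all three requirements. Stoian & Giunchiglia (2025) went beyond convexity with the Disjunctive Refinement Layer (DRL), which enforces any Quantifier-Free Linear Real Arithmetic (QFLRA) formula. Later layers minimise the change jointly over all features (Pal & Li, 2026) or scale to large categorical problems (Konathala et al., 2026).

These layers are differentiable almost everywhere, but they jump when the input crosses a gap in the valid region. Backpropagation does not see the probability mass that moves across a jump (Lee et al., 2018).

**Example 1.** Take the constraint $(x\le-1)\vee(x\ge1)$. Let the generator be $\theta+Z$, with $Z$ uniform on $[-2,2]$ and $|\theta|<1$. Let $f$ be a smooth loss with $f(y)=y-3$ for $y\ge1$ and $f(y)=y+3$ for $y\le-1$. The expected loss after DRL has derivative
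$$\tfrac14\big(f(\theta+2)-f(\theta-2)\big)=-\tfrac12 .$$
Backpropagation returns $1$ on valid samples and $0$ on the others, so its expectation is $+\frac12$. Gradient descent increases the loss.

We show that for every non-convex formula, any sufficiently accurate layer with a single output is discontinuous. We therefore let a layer return several valid samples with weights. At training time their losses are averaged, and at generation time one of them is drawn. Two costs then matter: the number $k$ of points at which the loss is evaluated, and the *gain*, the factor by which the layer can amplify gradients. The table gives our worst-case results for layers that move a sample by at most $1+\varepsilon$ times the minimum.

| Points | Least gain of an unbiased rule, sampling allowed | Exact backpropagation, no sampling |
|---|---|---|
| $k=1$ | $\infty$ | impossible |
| $2\le k\le D$ | $\Theta\big(D/(\varepsilon\sqrt k)\big)$ | impossible |
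| $k\ge D+1$ | $\Theta(\sqrt D/\varepsilon)$ | gain at most $71D/\varepsilon$ |
| $k\ge12D$ | $\Theta(\sqrt D/\varepsilon)$ | gain $O(D^{1/2+15D/k}/\varepsilon)$ |
| $k\ge\max(12D,D\ln D)$ | $\Theta(\sqrt D/\varepsilon)$ | gain $\Theta(\sqrt D/\varepsilon)$ |

**Main contributions:** (i) We give a near-optimal layer with exact backpropagation for every QFLRA formula. It has $D+1$ outputs however large the formula is, and this number is optimal. (ii) For a bounded region whose ties are non-degenerate, we determine the number of outputs exactly. (iii) We determine the optimal gain for all $D$, $k$ and $\varepsilon$, up to absolute constants, and reach its floor with an exact layer having $O(D\log D)$ outputs.

## 2 Problem Definition and Notation

As in Stoian & Giunchiglia (2025), a *constraint* is a disjunction of non-strict linear inequalities over $\mathbb R^D$. Let $\Pi$ be a finite satisfiable set of constraints. The set $\Omega$ of points satisfying $\Pi$ is a finite union of closed polyhedra. We write:

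- $|\cdot|$ for the Euclidean norm, and $d(x)$ for the distance from $x$ to $\Omega$;
- $P(x)$ for the set of points of $\Omega$ nearest to $x$, which is finite since each polyhedron contributes at most one;
- $\pi(x)$ for a fixed Borel choice of a point of $P(x)$;
- $[y]$ for the unit mass at $y$.

Throughout, $0<\varepsilon\le1/10$. Implicit constants are absolute unless stated otherwise.

A *layer* $L$ assigns measurably to each $x\in\mathbb R^D$ a probability measure $L(x)$ on $\Omega$, whose support consists of the *outputs* at $x$. The layer *has $k$ outputs* if there are at most $k$ at every $x$. It is *$\varepsilon$-optimal* if every output $y$ at $x$ satisfies $|y-x|\le(1+\varepsilon)d(x)$. Such a layer leaves valid samples unchanged. We will obtain optimality from the triangle inequality, in the form
$$|\pi(z)-x|\le d(x)+2|z-x|.\tag{1}$$

A *loss* is a $1$-Lipschitz $C^1$ function $f:\mathbb R^D\to\mathbb R$, for example a smooth Wasserstein critic. We put $Lf(x)=\int f\,dL(x)$. A layer with finitely many outputs is *exact* if $Lf$ is locally Lipschitz for every loss. Its *gain* is the supremum of the Lipschitz constants of these functions.

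Exactness is the condition under which backpropagation is correct. Suppose the gain is finite. Suppose also that the generator $G_\theta(z)$ is differentiable in $\theta$, is Lipschitz in $\theta$ with an integrable constant, and has an output density. Then Rademacher's theorem and dominated convergence give
$$\nabla_\theta\,\mathbb E\,Lf(G_\theta(z))=\mathbb E\big[(\partial_\theta G_\theta(z))^{\top}\nabla Lf(G_\theta(z))\big].$$
Conversely, suppose a locally bounded vector field can replace $\nabla Lf$ here for all generators $\theta+Z$ with smooth compactly supported density. Then it is the weak gradient of $Lf$, so $Lf$ is locally Lipschitz after a change on a null set.

Our lower bounds also cover estimators that use sampling. A *$k$-point rule* draws at $x$, without knowledge of $f$, at most $k$ triples $(y_j,v_j,M_j)\in\Omega\times\mathbb R^D\times\mathbb R^{D\times D}$, and returns
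$$\hat g_f(x)=\sum_j\big(f(y_j)v_j+M_j\nabla f(y_j)\big).$$
The rule is *unbiased* for $L$ if every $Lf$ is locally Lipschitz and $\mathbb E\hat g_f=\nabla Lf$ almost everywhere. Its *gain* is $\sup_f\operatorname{ess\,sup}_x(\mathbb E|\hat g_f(x)|^2)^{1/2}$. The exact layers built below have locally Lipschitz weights and outputs off $\Omega$. Backpropagation through them is therefore a deterministic unbiased rule, and the two notions of gain agree.

DRL is optimal in a different sense: it keeps the earlier features in a variable ordering whenever it can. This is incompatible with exactness, whatever the number of outputs. Under $(x_1\ge0)\vee(x_2\ge1)$, such a layer fixes $(0,0)$ but sends $(-t,0)$ into $\{x_2\ge1\}$ for every $t>0$. Preferences among features can instead be expressed by rescaling them.

## 3 Weighted Refinement Layer

### 3.1 Single Variable Case

Let $D=1$. In a bounded gap $(m-h,m+h)$ of $\Omega$, put
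$$L(x)=(1-p(x))[m-h]+p(x)[m+h],$$
where $p(x)$ is $\frac12+\frac{2(x-m)}{\varepsilon h}$ clipped to $[0,1]$. Elsewhere put $L(x)=[\pi(x)]$.

**Lemma 3.1.** *This layer is exact and $\varepsilon$-optimal, with two outputs and gain at most $4/\varepsilon$.*

Indeed, both endpoints are returned only when $|x-m|<\varepsilon h/4$, and $(1+\varepsilon/4)/(1-\varepsilon/4)\le1+\varepsilon$. The function $Lf$ is continuous, and its slope in the gap is at most $2h\cdot2/(\varepsilon h)$.

**Example 2 (Example 1, cont'd).** The derivative of the weights adds $\frac14(f(1)-f(-1))=-1$ to the expected gradient. The total is now the correct value $-\frac12$.

### 3.2 General Case

Blending in each coordinate separately would create $2^D$ outputs. We use one blending parameter for all coordinates, and a grid whose mesh is proportional to the distance from $\Omega$.

Let $\mathbf 1=(1,\dots,1)$, $\nu=|\mathbf 1|$ and $\gamma=\varepsilon/4$. A *dyadic cube* is a set $c+[0,s)^D$ with $s\in2^{\mathbb Z}$ and $c\in s\mathbb Z^D$. Call it *small* if $s\nu\le\gamma d(c)$. For $z\notin\Omega$, let $c(z)$ be the corner of the largest small cube containing $z$. For $x\notin\Omega$, define
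$$\mathrm{WRL}(x)=\text{the law of }\ \pi\big(c(x+Uh(x)\mathbf 1)\big),\qquad h(x)=\frac{\gamma d(x)}{4\nu},\tag{2}$$
where $U$ is uniform on $[0,1]$. For $x\in\Omega$, put $\mathrm{WRL}(x)=[x]$. The cubes form a Whitney (1934) decomposition. On a uniform grid, the common shift gives interpolation on the triangulation of Kuhn (1960). The law (2) is computed without sampling.

> **Algorithm 1: Apply WRL to $x\notin\Omega$**
> 1. Compute $h=h(x)$ and the least power of two $\sigma\ge5h/4$.
> 2. Let $g_i$ be the least multiple of $\sigma$ greater than $x_i$, and set $u_i=\min\{1,(g_i-x_i)/h\}$.
> 3. Cut $[0,1]$ at $u_1,\dots,u_D$. For each piece, with midpoint $u$, return $\pi(c(x+uh\mathbf 1))$ weighted by the length of the piece.

**Theorem 3.2.** *For every $\Pi$, WRL is exact and $\varepsilon$-optimal, with $D+1$ outputs and gain at most $71D/\varepsilon$. It is evaluated with at most $2D+3$ calls to $\pi$. The same holds when all distances are measured in an $\ell_p$ norm, $1\le p\le\infty$.*

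The proof is in Appendix A.

For $p=\infty$, DRL itself supplies $\pi$. Its output is valid, and each coordinate is as close to the input as the earlier coordinates allow (Stoian & Giunchiglia, 2025, Theorems 3.5 and 3.6). Compile $\Pi(y)$ together with $-t\le y_i-u_i\le t$ for all $i$, in the ordering $u;t;y$. On input $(x,0,x)$, DRL keeps $u=x$, sets $t=d(x)$, and returns a nearest point $y$.

### 3.3 Constraints with Few Ties

Some formulas need fewer outputs. Let
$$t(\Pi)=\max_x\#P(x)$$
be the largest number of valid points tied as nearest to a sample.

**Theorem 3.3.** *If $\Omega$ is bounded, then for every $\varepsilon$ there is an exact $\varepsilon$-optimal layer with $t(\Pi)$ outputs and finite gain.*

The layer projects onto each convex piece of $\Omega$, weights the nearly optimal projections, and fuses those that lie close together by convex clustering (Hocking et al., 2011). Its gain depends on $\Pi$. The proof is in Appendix B.

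### 3.4 Reducing the Gain

We now replace the grid by a point set that is nearly isotropic around every point of space. For a discrete set $A\subset\mathbb R^D$ and $\tau>0$, consider the sparsemax weights (Martins & Astudillo, 2016)
$$w_a(x)=\frac{(\rho(x)-|x-a|^2)_+}{\tau},\qquad a\in A,$$
where $\rho(x)$ is the unique number that makes them sum to $1$.

**Lemma 3.4.** *Let $D$ be larger than an absolute constant, and let $k$ be an integer with $6D\le k\le D\ln D$. There are $A$ and $\tau$ such that at every $x$ at most $k$ weights are nonzero, all of them with $|x-a|\le1$. Moreover, for all $x,x'$,*
$$\sum_a|w_a(x)-w_a(x')|\le300\,D^{1/2+7D/k}\,|x-x'|.$$

For $x\notin\Omega$, let $r=\varepsilon d(x)/4$, $i=\lfloor\log_2r\rfloor$ and $\lambda=r/2^i-1$. Define
$$L(x)=(1-\lambda)L_i(x)+\lambda L_{i+1}(x),\qquad L_j(x)=\sum_{a\in A}w_a(2^{-j}x)\,[\pi(2^ja)].\tag{3}$$
On $\Omega$, put $L(x)=[x]$.

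**Theorem 3.5.** *For every $\Pi$ and $k\ge12D$, there is an exact $\varepsilon$-optimal layer with $k$ outputs and gain $O(D^{1/2+15D/k}/\varepsilon)$. In particular, $O(D\log D)$ outputs give gain $O(\sqrt D/\varepsilon)$.*

Both statements are proved in Appendix C. The set $A$ does not depend on $\Pi$. It is specified by a random seed of polynomial length, drawn once. For rational data, the layer is evaluated in polynomial time with an NP oracle, apart from one square root. Every layer returns a solution of $\Pi$, so the oracle cannot be removed unless $\mathrm P=\mathrm{NP}$.

With $D$ points or fewer, one can still be unbiased by sampling. We perturb the input as in Berthet et al. (2020), with a radius proportional to $d(x)$.

**Theorem 3.6.** *For every $\Pi$ there is an $\varepsilon$-optimal layer which, for every $k\ge2$, has an unbiased $k$-point rule of gain $O\big(D/(\varepsilon\sqrt{\min(k,D)})\big)$.*

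The proof is in Appendix D.

## 4 Lower Bound Analysis

### 4.1 Number of Outputs

Let $s(\Pi)$ be the largest number of affinely independent points in a single set $P(x)$.

**Theorem 4.1.** *For every $\Pi$ and all sufficiently small $\varepsilon$, no exact $\varepsilon$-optimal layer has fewer than $s(\Pi)$ outputs.*

The proof is in Appendix E. Let $\kappa(\Pi)$ be the least $k$ such that, for every $\varepsilon$, some exact $\varepsilon$-optimal layer has $k$ outputs.

**Corollary 4.2.** *We have $\kappa(\Pi)=1$ if and only if $\Omega$ is convex. If $\Omega$ is bounded, then*
$$s(\Pi)\le\kappa(\Pi)\le\min\{t(\Pi),D+1\}.$$
*The bounds coincide if some largest tie is affinely independent, which is automatic when $t(\Pi)\le3$. They also coincide if some tie affinely spans $\mathbb R^D$.*

The first claim uses the Bunt–Motzkin theorem: a closed subset of $\mathbb R^D$ is convex exactly when nearest points are always unique. In that case $\pi$ is $1$-Lipschitz. The rest combines Theorems 3.2, 3.3 and 4.1 with the fact that three distinct points of a sphere are not collinear.

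**Example 3.** Impose the constraint of Example 1 on each of $D$ features. Then $P(0)=\{\pm1\}^D$, so these $D$ constraints already have $\kappa(\Pi)=D+1$.

### 4.2 Gain

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. For every $D$ there is a set of $O(D)$ constraints, each with at most six single-variable inequalities, for which every unbiased $k$-point rule of every $\varepsilon$-optimal layer has gain at least*
$$\frac{cD}{\varepsilon\sqrt{\min(k,D)}}.$$
*For $k=1$ the gain is infinite.*

The proof is in Appendix F. The bound matches Theorem 3.6 for all $k\ge2$, and it matches the last claim of Theorem 3.5.

### 4.3 Dropping Optimality

Accepting larger changes to the samples does not remove either obstacle.

**Theorem 4.4.** *Let $\Omega=\{0,\dots,n\}^D$, which is defined by $O(nD)$ constraints. Let $L$ be any exact layer with $k$ outputs.*

1. *If $k\le D$, then some $x$ with $d(x)\le\sqrt D/2$ has an output at distance at least $n/2$.*
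2. *If $n\ge4D$ and $L$ leaves valid samples unchanged, then its gain is at least $c\sqrt{D/\ln(2k)}$, for an absolute constant $c>0$.*

The proof is in Appendix G. Part 1 gives the impossibility entries of the table for every $\varepsilon$, and indeed for every approximation factor.

## 5 Related Work

**Neuro-symbolic layers.** Stoian et al. (2024) enforce linear inequalities in generative models, and Yang et al. (2026) give convergence guarantees for training through projections onto a convex polyhedron. DRL, DisjunctiveNet (Pal & Li, 2026) and Casper (Konathala et al., 2026) handle non-convex regions, with one output and a pointwise Jacobian. MultiplexNet (Hoernle et al., 2022) has several outputs, one for each term of a disjunctive normal form, so their number can be exponential. PAL (Kurscheidt et al., 2025) has exact likelihood gradients, obtained by weighted model integration. It defines its own family of densities and does not refine the samples of a given generator.

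The bias caused by discontinuities is known (Lee et al., 2018), as is its removal by random perturbation (Berthet et al., 2020). Duchi et al. (2015) prove related dimension-dependent lower bounds for zeroth-order convex optimisation. The new content of Theorems 3.6 and 4.3 is the matching pair of bounds for constraint layers.

**Lipschitz extension and near-best approximation.** A layer of finite gain that fixes $\Omega$ is called a stochastic retraction in metric geometry. Johnson, Lindenstrauss & Schechtman (1986) obtain Lipschitz extension with loss $O(D)$. Lee & Naor (2005) improve this to $O(\sqrt D)$ in Euclidean space by averaging over random partitions, without a polynomial bound on the number of atoms. The order $\sqrt D$ in our upper bounds is thus theirs. Theorem 3.5 shows that $O(D\log D)$ atoms achieve it.

Mendel & Naor (2013) prove a lower bound of order $D^{1/4}$ for unrestricted extension. For polynomially many atoms, Theorem 4.4 gives $\sqrt{D/\log D}$. Its proof uses a Gaussian test in the spirit of Johnson & Lindenstrauss (1984).

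Extensions through simplicial complexes of controlled dimension are due to Lang & Schlichenmaier (2005); see Basso (2023) for explicit constants. The number $D+1$ comes from covering dimension, and part 1 of Theorem 4.4 is a form of Lebesgue's covering theorem. The random set in Lemma 3.4 is modelled on the coverings of Erdős & Rogers (1962). The divergence argument in Theorem 4.3 is related to the isoperimetric bound for random partitions of Charikar et al. (1998).

Single-valued continuous near-best approximation is studied by Kainen et al. (2000) and Tsar'kov (2016), and the case $\kappa(\Pi)=1$ of Corollary 4.2 belongs to that theory. We know of no earlier version for several weighted outputs.

## 6 Conclusions

Valid samples, nearly minimal changes and correct gradients can be obtained together for every QFLRA formula. A single output achieves this only for convex regions. In the worst case $D+1$ outputs are necessary and sufficient, and the smallest possible gain is $\Theta(\sqrt D/\varepsilon)$.

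Two questions remain open. With exactly $D+1$ outputs, the optimal gain lies between orders $\sqrt D/\varepsilon$ and $D/\varepsilon$. For degenerate ties, Corollary 4.2 gives only bounds. Our results are theoretical, and we have not measured their effect on downstream efficacy.

## A Proof of Theorem 3.2

The *slope* of a map $F$ at $x$ is $\limsup_{x'\to x}|F(x')-F(x)|/|x'-x|$. The following lemma holds in any norm.

**Lemma A.1.** *Let $L$ be $\varepsilon$-optimal on a convex set $X$. If $Lf$ has slope at most $K$ at every point of $X\setminus\Omega$, then $Lf$ is $\max(K,3)$-Lipschitz on $X$.*

*Proof.* If the segment from $x$ to $x'$ avoids $\Omega$, the slope bound holds along all of it, and $Lf$ is $K$-Lipschitz there. Otherwise the segment contains some $q\in\Omega$. Then
$$|Lf(x)-f(q)|\le(1+\varepsilon)d(x)+|x-q|\le3|x-q|.$$
Add the same inequality for $x'$. ∎

In the rest of this appendix $|\cdot|$ is any $\ell_p$ norm. Hölder's inequality gives $\|v\|_1\le(D/\nu)|v|$.

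**The cubes.** If a cube of side $s$ and corner $c$ contains $z$, then $|d(z)-d(c)|\le s\nu$. So the cube is small if $s\nu\le\gamma d(z)/(1+\gamma)$, and only if $s\nu\le\gamma d(z)/(1-\gamma)$. Hence every $z\notin\Omega$ lies in a largest small cube $Q(z)$, whose side satisfies
$$\frac{\gamma d(z)}{2(1+\gamma)}<s(z)\nu\le\frac{\gamma d(z)}{1-\gamma}.\tag{4}$$
Small cubes avoid $\Omega$. Since dyadic cubes are nested or disjoint, $Q(z')=Q(z)$ for all $z'\in Q(z)$.

**Outputs.** Fix $x\notin\Omega$ and let $Z=x+Uh(x)\mathbf 1$. Then $|Z-x|\le\gamma d(x)/4$, so (4) gives $s(Z)\ge\frac32h(x)$. With $\sigma$ as in Algorithm 1, it follows that $s(Z)\ge\sigma$. Thus $Q(Z)$ is a union of cells of the grid $\sigma\mathbb Z^D$.

Since $h(x)<\sigma$, each coordinate of $Z$ changes cell at most once as $U$ increases. Hence $Z$ visits at most $D+1$ cells, and Algorithm 1 computes (2).

By (4), $s(Z)$ lies in an interval that is determined by $d(x)$ and whose endpoints have ratio below $4$. There are therefore at most two candidate cubes for each cell. One call to $\pi$ at $x$ and one at each candidate corner suffice, for a total of $2D+3$.

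**Optimality.** By (4),
$$|c(Z)-x|\le\frac{\gamma d(x)}4+\frac{\gamma(1+\gamma/4)}{1-\gamma}d(x)\le2\gamma d(x).$$
Now (1) shows that the layer is $\varepsilon$-optimal.

**Gain.** Let $x'$ be close to $x$, and define $Z'=x'+Uh(x')\mathbf 1$ with the same $U$. The two outputs agree if $Z$ and $Z'$ lie in the same $\sigma$-cell.

Put $\delta_i=|x_i-x_i'|+|h(x)-h(x')|$. The $i$th coordinates lie in different cells only if $Z_i$ is within $\delta_i$ of $\sigma\mathbb Z$. Since $Z_i$ is uniform on an interval of length $h(x)<\sigma$, this has probability at most $2\delta_i/h(x)$. So the outputs differ with probability at most
$$\frac2{h(x)}\cdot\frac D\nu\Big(1+\frac\gamma4\Big)|x-x'|=\frac{8D(1+\gamma/4)}{\gamma d(x)}|x-x'|.$$
Their distance is at most $(1+\varepsilon)(d(x)+d(x'))+|x-x'|$. The slope of $Lf$ at $x$ is therefore at most
$$16(1+\varepsilon)(1+\gamma/4)D/\gamma\le71D/\varepsilon.$$
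Lemma A.1 completes the proof. ∎

## B Proof of Theorem 3.3

Write $t=t(\Pi)$. We first show that approximate ties are no larger than exact ones, even close to $\Omega$.

**Lemma B.1.** *For every $\eta>0$ and compact $X\subset\mathbb R^D$, there is $\delta>0$ such that for no $x\in X\setminus\Omega$ does the set $\{y\in\Omega:|y-x|\le(1+\delta)d(x)\}$ contain $t+1$ points at pairwise distances at least $\eta d(x)$.*

*Proof.* Otherwise there are counterexamples $x_n$, with points $y_n^0,\dots,y_n^t$ and $\delta_n\to0$. We may assume $x_n\to q$. If $q\notin\Omega$, a subsequence of the tuples converges to $t+1$ distinct points of $P(q)$, which is impossible.

So suppose $q\in\Omega$, and put $d_n=d(x_n)\to0$. Let $\varphi_1,\dots,\varphi_m$ be the affine forms occurring in $\Pi$. Pass to a subsequence on which each $\varphi_j(x_n)/d_n$ has a limit $\sigma_j\in[-\infty,\infty]$. Let $J$ be the set of indices with finite limit, and let $B$ be the linear part of $\varphi_J=(\varphi_j)_{j\in J}$.

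We have $\varphi_J(q)=0$, so $\varphi_J(x_n)/d_n=B(x_n-q)/d_n$ lies in the range of $B$. So does its limit $\sigma_J$. Applying a right inverse of $B$ on its range gives points $x_n'=x_n+o(d_n)$ with $\varphi_J(x_n')=d_n\sigma_J$.

For $|u|\le2$, the quantity $\varphi_j(x_n'+d_nu)/d_n$ equals $\sigma_j+(Bu)_j$ if $j\in J$, and tends uniformly to $\pm\infty$ otherwise. Hence, for large $n$, the closed set
$$\Gamma=\{u:|u|\le2,\ x_n'+d_nu\in\Omega\}$$
does not depend on $n$. Its distance from $0$ is $\lim d(x_n')/d_n=1$. Along a subsequence, the points $(y_n^i-x_n')/d_n$ converge to $t+1$ distinct points of $\Gamma$ of norm $1$. Thus $\#P(x_n')\ge t+1$ for large $n$, a contradiction. ∎

**Construction.** Write $\Omega=C_1\cup\dots\cup C_N$ with nonempty convex polytopes $C_i$. Let $\pi_i$ and $d_i$ be the projection onto $C_i$ and the distance from it. Both are $1$-Lipschitz.

A compact polyhedron is a piecewise linear retract of a regular neighbourhood (Rourke & Sanderson, 1972, Chapter 3). Hence, for some $\beta>0$ and $M$, there is an $M$-Lipschitz map $R:\{d\le\beta\}\to\Omega$ that fixes $\Omega$.

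Let $X$ be a closed ball containing $\{d\le\operatorname{diam}(\Omega)/\varepsilon\}$. Outside $X$, every point of $\Omega$ is an $\varepsilon$-optimal output. It therefore suffices to build the layer on $X$ and precompose it with the projection onto $X$.

Choose $\eta>0$ with $MN\eta\le\varepsilon/2$ and $N\eta\max_Xd\le\beta$. Take $\delta\le\varepsilon/2$ from Lemma B.1. For $x\in X\setminus\Omega$, omitting the argument $x$, put
$$u_i=\frac{d_i/d-1}{\delta},\qquad w_i=(1-u_i)_+,\qquad g_i=\min\{1,(2-u_i)_+\}.$$
Then $\sum_iw_i\ge1$, and $g_i=1$ whenever $w_i>0$. Let $(z_1,\dots,z_N)$ be the unique minimiser of
$$\frac12\sum_i|z_i-\pi_i|^2+\eta d\sum_{i<j}g_ig_j|z_i-z_j|.$$
The optimality conditions give $|z_i-\pi_i|\le N\eta d$. So $y_i=R(z_i)$ is defined, and $|y_i-\pi_i|\le\varepsilon d/2$. Set
$$L(x)=\sum_ip_i[y_i],\qquad p_i=\frac{w_i}{\sum_jw_j},$$
and $L(x)=[x]$ on $\Omega$. If $u_i\le1$, then $|y_i-x|\le(1+\delta+\varepsilon/2)d$. Hence $L$ is $\varepsilon$-optimal.

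**Outputs.** Suppose that $w_i,w_j>0$ and $z_i\ne z_j$. Let $e=(z_i-z_j)/|z_i-z_j|$ and $H(z)=\eta d\sum_{l\ne i,j}g_l|z-z_l|$. Optimality in $z_i$ and in $z_j$ gives subgradients $\xi_i\in\partial H(z_i)$ and $\xi_j\in\partial H(z_j)$ with
$$\pi_i=z_i+\eta d\,e+\xi_i,\qquad\pi_j=z_j-\eta d\,e+\xi_j.$$
Since $H$ is convex, $\langle\xi_i-\xi_j,e\rangle\ge0$. Therefore $|\pi_i-\pi_j|\ge2\eta d$. By Lemma B.1, there are at most $t$ distinct outputs.

**Gain.** Here constants may depend on $\Pi$ and $\varepsilon$. The functions $p_i$ and $g_i$ have slope $O(1/d)$, so the coefficients $\eta dg_ig_j$ have slope $O(1)$. By strong convexity, the minimiser is a Lipschitz function of these coefficients and of the points $\pi_i$. Thus each $y_i$ has slope $O(1)$. Finally,
$$Lf(x')-Lf(x)=\sum_i\big(p_i(x')-p_i(x)\big)\big(f(y_i(x))-f(x)\big)+\sum_ip_i(x')\big(f(y_i(x'))-f(y_i(x))\big).$$
For $x'$ near $x$, only indices with $u_i(x)\le1$ contribute, and these satisfy $|y_i(x)-x|\le2d$. Hence $Lf$ has slope $O(1)$, and Lemma A.1 applies. ∎

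## C Proofs of Lemma 3.4 and Theorem 3.5

**Proof of Lemma 3.4.** Put
$$\tau=\frac{k}{4eD}D^{-6D/k},\qquad\delta=D^{-3}.$$
Since $k\ge6D$, we have $14k\delta\le\tau$ for large $D$.

Call $x$ *good* if there are $R\in[\frac12,1]$ and distinct $a_1,\dots,a_k\in A$ such that:

- (G1) each $a_j$ is within $R+\delta$ of $x$, and every other point of $A$ is at distance at least $R-\delta$;
- (G2) $\sum_j(R^2-|x-a_j|^2)\ge\frac32\tau$;
- (G3) the matrix with rows $a_j-x$ has operator norm at most $12\sqrt{\ln D}$.

*Step 1: the weights near a good point.* Let $x$ be good and $|x'-x|<\delta$. Then $|x'-a_j|^2\le|x-a_j|^2+3\delta$, so
$$\sum_j(R^2-4\delta-|x'-a_j|^2)_+\ge\tfrac32\tau-7k\delta\ge\tau.$$
Hence $\rho(x')\le R^2-4\delta<1$. Every other $a\in A$ satisfies $|x'-a|^2\ge(R-2\delta)^2\ge R^2-4\delta$ and has weight zero. So at most $k$ weights are nonzero, and their points are within distance $1$ of $x'$.

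The vector $(w_{a_j}(x'))_j$ is the Euclidean projection of $(-|x'-a_j|^2/\tau)_j$ onto the probability simplex. Adding a common constant to the entries does not change this projection, so it is also the projection of
$$\Big(\frac{2\langle x'-x,a_j-x\rangle-|a_j-x|^2}{\tau}\Big)_j.$$
Projections are $1$-Lipschitz. By (G3) and Cauchy–Schwarz, the weights form a Lipschitz map from this ball into $\ell_1$, with constant
$$\frac{24\sqrt{k\ln D}}{\tau}=96e\sqrt D\,\sqrt u\,e^{6u}\le300D^{1/2+7D/k},\qquad u=\frac{D\ln D}k.$$

We will make $A$ periodic modulo $4\mathbb Z^D$. The open $\delta$-balls centred on $D^{-4}\mathbb Z^D$ cover space, and one period contains at most $D^{5D}$ centres. It thus suffices to find a random $A$ for which each fixed $x$ fails to be good with probability at most $6D^{-6D}$.

*Step 2: a Poisson process.* Consider a homogeneous Poisson process with mean $N\in[14D\ln D,56D\ln D]$ in a unit ball. Let $R$ be the distance from $x$ to its $(k+1)$st nearest point. Given $R$, the $k$ nearest points are $b_j=x+Rz_j$, where, in random order, the $z_j$ are independent and uniform in the unit ball. For large $D$, each of the following events has probability at most $D^{-6D}$.

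- $R>1$. Its probability is at most $2^ke^{-N/2}$.
- $R<\frac12$. Its probability is at most $(N2^{-D})^{k+1}$.
- $\sum_j(1-|z_j|^2)<8\tau$. Each summand is nonnegative with density at most $D/2$. So the probability is at most $(4D\tau)^k/k!\le(4eD\tau/k)^k=D^{-6D}$.
- The matrix with rows $z_j$ has norm above $2\sqrt{32\ln D}$. For a unit vector $v$, the even moments of $\sqrt D\langle z_j,v\rangle$ are at most those of a standard Gaussian, so $\mathbb Ee^{D\langle z_j,v\rangle^2/4}\le\sqrt2$. Thus $\sum_j\langle z_j,v\rangle^2>32\ln D$ has probability at most $2^{k/2}D^{-8D}$. Take a union bound over a $\frac12$-net of the sphere with at most $5^D$ points.

Outside these events, $\sum_j(R^2-|x-b_j|^2)\ge2\tau$.

*Step 3: a finite grid.* Let $\sigma\in[\frac12D^{-8},D^{-8}]$ be a power of two, and let $\omega\ge D^{-D/2}$ be the volume of the unit ball. Choose a power of two $p$ with $p\omega/\sigma^D\in[14D\ln D,28D\ln D]$. Then $p\le D^{-7D}$ for large $D$.

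Mark the points of $\sigma\mathbb Z^D$ modulo $4\mathbb Z^D$ independently with probability $p$, and let $A$ be the marked set. Whether $x$ is good depends only on the $M$ grid points within $1+\delta$ of $x$. These are distinct modulo the period, and a volume comparison gives $Mp\le56D\ln D$.

Generate their marks from a Poisson process with mean $-\ln(1-p)\in[p,2p]$ per cell, marking a corner when its cell is occupied. Step 2 applies to this process. The probability that one of the $M$ cells contains two points is at most $2Mp^2\le D^{-6D}$.

If none of the five bad events occurs, let $a_j$ be the corner of the cell of $b_j$. These corners are distinct, and rounding moves each point by at most $\delta$. This gives (G1). It gives (G2) because $2\tau-3k\delta\ge\frac32\tau$. It gives (G3) because $2\sqrt{32\ln D}+\sqrt k\,\delta\le12\sqrt{\ln D}$.

*Step 4: a short seed.* It is enough for the marks to be $r$-wise independent, with $r=D^2$. Fix a subset $S$ of the $M$ points, of size $s<r$. By the Bonferroni inequalities, the probability that exactly $S$ is marked is within $\binom{M-s}{r-s}p^r$ of a number that is the same for all $r$-wise independent laws. These errors sum to at most $(2Mp)^r/r!$. The probability of at least $r$ marks is at most $(Mp)^r/r!$. So the probability that $x$ is good changes by at most $3(2eMp/r)^r\le D^{-6D}$ for large $D$.

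Index one period of the grid by $\mathbb F_{2^b}$, where $b=O(D\log D)$. Draw a uniformly random polynomial of degree less than $r$, and mark a point when the first $\log_2(1/p)$ bits of its value vanish. These marks are $r$-wise independent. With probability at least $1-6D^{-D}$, all centres in Step 1 are good. ∎

**Proof of Theorem 3.5.** For bounded $D$, use Theorem 3.2. Otherwise apply Lemma 3.4 with $k'=\min\{\lfloor k/2\rfloor,\lfloor D\ln D\rfloor\}$. Its Lipschitz constant is $\Lambda=O(D^{1/2+15D/k})$, and the layer (3) has at most $2k'\le k$ outputs.

Every point $2^ja$ of positive weight is within $2r$ of $x$. By (1), the layer is $\varepsilon$-optimal.

The outputs $\pi(2^ja)$ are fixed points, and only their weights depend on $x$. Since $2^i>r/2$, the vector of weights has slope at most $4/d(x)+8\Lambda/(\varepsilon d(x))$ in $\ell_1$. This also holds where $r$ is a power of two, since the two adjacent formulas agree there. The weights sum to $1$, so we may subtract $f(x)$ from all loss values. Hence the slope of $Lf$ is at most
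$$(1+\varepsilon)(4+8\Lambda/\varepsilon).$$
Now apply Lemma A.1.

Membership in $A$ is decided in polynomial time from the seed. Binary search with an NP oracle therefore lists the $k'$ points of $A$ nearest to a rational point, and these determine the weights. Projections of rational points onto rational polyhedra have polynomial bit length, so the same oracle computes the lexicographically first nearest point of $\Omega$. ∎

## D Proof of Theorem 3.6

Let $U$ have density $q(u)\propto(1-|u|^2)_+^{D+1}$, and put $r=\varepsilon d(x)/2$. Let $L(x)$ be the law of $Y=\pi(x+rU)$. By (1), $L$ is $\varepsilon$-optimal.

Let $\psi=\nabla\ln q(U)=-2(D+1)U/(1-|U|^2)$. Since $|U|^2$ has the law $\mathrm{Beta}(D/2,D+2)$, beta integrals give
$$\mathbb E|\psi|^2=(D+1)(3D+2),\qquad\mathbb E\langle\psi,U\rangle=-D,\qquad\operatorname{Var}\langle\psi,U\rangle=3D+2.$$

The integral $\int f(\pi(z))r^{-D}q((z-x)/r)\,dz$ is a $C^1$ function of $(x,r)$ for $r>0$. So $Lf$ is locally Lipschitz off $\Omega$, and almost everywhere there
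$$\nabla Lf(x)=\mathbb E\big[(f(Y)-f(\pi(x)))V\big],\qquad V=-\frac{\psi+(D+\langle\psi,U\rangle)\nabla r}{r}.$$
Here we used $\mathbb EV=0$ to subtract $f(\pi(x))$.

We have $|\nabla r|\le1$, and the law of $\psi$ is rotation invariant. Therefore $\mathbb E|V|^2=O(D^2/r^2)$, and $\mathbb E\langle V,v\rangle^2=O(D/r^2)$ for every unit vector $v$. Also $|f(Y)-f(\pi(x))|\le3d(x)=6r/\varepsilon$. Hence $|\nabla Lf|=O(\sqrt D/\varepsilon)$, and $Lf$ is Lipschitz by Lemma A.1.

Off $\Omega$, the rule averages $k-1$ independent copies of $(f(Y)-f(\pi(x)))V$. It uses $k$ points, and its second moment is
$$O\Big(\frac{D}{\varepsilon^2}+\frac{D^2}{\varepsilon^2(k-1)}\Big).$$
In the interior of $\Omega$ it returns $\nabla f(x)$. The boundary of $\Omega$ is a null set. ∎

## E Proof of Theorem 4.1

Here and in the next two appendices, $m(x)$ is the mean of $L(x)$. It is locally Lipschitz, because the coordinate functions are losses.

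Let $s=s(\Pi)$, which we may assume is at least $2$. Choose $x_0$ such that $P=P(x_0)$ has affine dimension $s-1$. Let $\Sigma$ be the union of the convex hulls of all sets of at most $s-1$ points of $P$. This is a compact set of dimension at most $s-2$. So some $b\in\operatorname{conv}P$ has distance $2\gamma>0$ from $\Sigma$.

By compactness, there is $r>0$ such that, for all small $\varepsilon$, every $\varepsilon$-optimal output at a point of the ball $B=\{|x-x_0|\le r\}$ lies within $\gamma$ of $P$.

Suppose $L$ is exact and $\varepsilon$-optimal with $s-1$ outputs. On $B$, the mean $m(x)$ is then within $\gamma$ of $\Sigma$, so $|b-m(x)|\ge\gamma$. By Brouwer's theorem, the map
$$x\mapsto x_0+r\,\frac{b-m(x)}{|b-m(x)|}$$
has a fixed point $x\in B$. At this point, $\langle x-x_0,b-m(x)\rangle\ge r\gamma$.

On the other hand, let $y$ be an output at $x$, and let $a\in P$. Since $|y-x_0|\ge|a-x_0|$ and $|y-x|\le(1+\varepsilon)|a-x|$,
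$$2\langle x-x_0,a-y\rangle\le|y-x|^2-|a-x|^2\le3\varepsilon(d(x_0)+r)^2.$$
Average $y$ over $L(x)$, and average $a$ over a convex combination equal to $b$. This gives $2r\gamma\le3\varepsilon(d(x_0)+r)^2$, which is false for small $\varepsilon$. ∎

## F Proof of Theorem 4.3

**The constraints.** We use the following result of Gallager (1963). There is $c_0>0$ such that, for every large multiple $n$ of $6$, some binary linear code of length $n$ is defined by $n/2$ parity checks of weight $6$ and has minimum distance at least $c_0n$.

Pad with at most five fixed coordinates, and use the whole cube for bounded $D$. For every $D$, this gives a code of length $D$, dimension at least $0.45D$ and distance at least $c_1D$, for an absolute $c_1>0$.

Let $\Omega$ be this code written in $\{\pm\alpha\}^D$, with $\alpha=D^{-1/2}$. It is defined by $-\alpha\le x_i\le\alpha$, by $(x_i\le-\alpha)\vee(x_i\ge\alpha)$, and by at most $32$ clauses for each parity check or fixed coordinate. Its points are unit vectors at pairwise distances at least $2\sqrt{c_1}$.

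By this separation, there is an absolute $c_2>0$ such that, for each $\zeta\in\{-1,0,1\}^\Omega$, some loss $f_\zeta$ equals $c_2\zeta_a$ on a neighbourhood of each $a\in\Omega$. Write $L(x)=\sum_ap_a(x)[a]$. Since $Lf_\zeta=c_2\sum_a\zeta_ap_a$, each $p_a$ is locally Lipschitz.

**The weights must move quickly.** Let $H(u)=\max_{a\in\Omega}\langle a,u\rangle$. The code projects bijectively onto some set $I$ of at least $0.45D$ coordinates. For a standard Gaussian vector $g$, choose the codeword whose signs agree with those of $g$ on $I$. It is independent of the other coordinates of $g$, so
$$\mathbb EH(g)\ge0.45\sqrt{2D/\pi}.$$
Since $\mathbb E|g|\le\sqrt D$, the average of $H$ over the unit sphere is at least $0.35$.

Let $r=10\varepsilon\le1$ and $|u|=1$. Then $d(ru)^2=1+r^2-2rH(u)$, whose average is at most $2$. Every output $a$ at $ru$ satisfies $|a-ru|^2\le(1+2.1\varepsilon)d(ru)^2$, which is equivalent to
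$$\langle a,u\rangle\ge H(u)-0.105\,d(ru)^2.$$
So the average of $\langle m(ru),u\rangle$ is at least $0.35-0.21\ge\frac18$. By the divergence theorem, the average of $\operatorname{div}m$ over the ball of radius $r$ is at least $D/(8r)$. Since $\operatorname{div}m=\sum_a\langle a,\nabla p_a\rangle$, we have, on a set of positive measure,
$$S(x):=\sum_a|\nabla p_a(x)|\ge\frac{D}{80\varepsilon}.\tag{5}$$

**The two bounds.** Suppose an unbiased $k$-point rule has finite gain $K$. Fix $x$ satisfying (5) at which unbiasedness and the gain bound hold for the finitely many losses $f_\zeta$. Put $V_a=\sum_{j:y_j=a}v_j$. The gradients of these losses vanish on $\Omega$, so
$$\hat g_{f_\zeta}=c_2\sum_a\zeta_aV_a,\qquad\mathbb EV_a=\nabla p_a(x).$$
At most $k$ of the vectors $V_a$ are nonzero. Averaging over uniform signs $\zeta\in\{\pm1\}^\Omega$ gives
$$K^2\ge c_2^2\,\mathbb E\sum_a|V_a|^2\ge\frac{c_2^2}k\,\mathbb E\Big(\sum_a|V_a|\Big)^2\ge\frac{c_2^2S(x)^2}k.$$

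Next, averaging over the sphere gives a unit vector $v$ with $\sum_a|\langle\nabla p_a,v\rangle|\ge S(x)/(2\sqrt D)$. Taking $\zeta_a=\operatorname{sign}\langle\nabla p_a,v\rangle$, we obtain
$$K\ge|\mathbb E\hat g_{f_\zeta}|\ge\frac{c_2S(x)}{2\sqrt D}.$$
Together with (5), these two estimates prove the stated bound.

Finally, let $k=1$. The constant losses $f\equiv1,2,3,\dots$ show that finite gain forces $v_1=0$ almost surely, at almost every $x$. Then $S=0$ almost everywhere, contradicting (5). ∎

## G Proof of Theorem 4.4

On the cube $[0,n]^D$ we have $d(x)\le\sqrt D/2$.

**Part 1.** Suppose that at every $x$ in the cube, all outputs are at distance less than $n/2$. By compactness, $|m(x)-x|\le R$ on the cube for some $R<n/2$. For each $b\in[R,n-R]^D$, the map $x\mapsto b+x-m(x)$ sends the cube into itself. By Brouwer's theorem, $b$ is a value of $m$. So the image of $m$ has positive volume.

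However, each $m(x)$ lies in the convex hull of at most $D$ points of the finite set $\Omega$. The union of these hulls is a null set, a contradiction.

**Part 2.** Let $K$ be the gain. We may assume $K\le\sqrt D$. Linear losses show that $m$ is $K$-Lipschitz, and $m$ fixes $\Omega$. Hence $|m(x)-x|\le(K+1)\sqrt D/2\le D$ on the cube.

Integrating along the $i$th coordinate, the average of $\partial_im_i$ over the cube is at least $(n-2D)/n\ge\frac12$. So there is a point $x$ where all the weights $p_a$ are differentiable and the Jacobian $J$ of $m$ has trace at least $D/2$. In particular, $\|J\|_F^2\ge D/4$.

Let $T$ be the set of outputs at $x$. For $a\notin T$, the weight $p_a$ has a minimum at $x$, so $\nabla p_a(x)=0$. Hence, for every vector $g$,
$$J^{\top}g=\sum_{a\in T}\langle g,a\rangle\nabla p_a(x).$$

Let $\lambda(g)$ be the Lipschitz constant of $a\mapsto\langle g,a\rangle$ on $T$. This function extends from $T$ to a $\lambda(g)$-Lipschitz function on $\mathbb R^D$, and the extension is a uniform limit of smooth $\lambda(g)$-Lipschitz functions. Applying the gain bound to these and passing to the limit gives $|J^{\top}g|\le K\lambda(g)$.

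For a standard Gaussian $g$, the quantity $\lambda(g)$ is a maximum of at most $k^2$ standard Gaussian variables, so $\mathbb E\lambda(g)^2=O(\ln(2k))$. Therefore
$$\frac D4\le\|J\|_F^2=\mathbb E|J^{\top}g|^2\le O\big(K^2\ln(2k)\big).\qquad∎$$
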